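# How much entropy makes causally independent processes conditionally independent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two causally independent processes act on a shared pure state and output $n$-bit strings $X$ and $Y$, each with min-entropy at least $n-\Delta$ given the system on the other side. We ask for which $\Delta$ the outputs can be approximated by a Markov chain that keeps most of this entropy. For any fixed positive error of at most $1/10$, the answer changes abruptly near $\Delta=\log n$. If $\Delta\le\log n-\log\log n-\omega(1)$, there is always a Markov chain with entropies $n-o(n)$, however much entanglement is shared. For $\Delta=\log n+O(1)$, there are processes for which every approximating Markov chain leaves one string with only $\log n+O(1)$ bits. For every fixed $\varepsilon>0$, the same construction gives a one-bit extractor for entropy $\log n+O(1)$ that has error $\varepsilon$ in the Markov model, but whose output is fixed with probability $1-\varepsilon$ for some processes with $\Delta=O(\log n)$. This answers a question of Sandfuchs, Ferradini and Renner in the negative. Explicit majority-based extractors for logarithmic entropy fail in the same way at $\Delta=O(\log^2 n)$.

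## 1 Introduction

Imagine two sealed laboratories, each running an imperfect random number generator. The devices may have become entangled in the past, but they cannot interact while they run. They output $n$-bit strings $X$ and $Y$, and each string has min-entropy at least $n-\Delta$ even for someone who holds the entire input of the other device. We call $\Delta$ the *deficiency*. To obtain uniform bits, one would like to feed $X$ and $Y$ into a two-source extractor from the literature. Such extractors, however, are designed for independent strings.

Sandfuchs, Ferradini and Renner [SFR25] formalized this setting. They showed that the inner product and related constructions remain secure in it, roughly whenever $\Delta<n/2$. Many more extractors are available in the *Markov model* of Arnon-Friedman, Portmann and Scholz [APS16], where $X$ and $Y$ are independent conditioned on a third system $C$. There, every classical extractor remains secure, with a loss depending only on its error and output length. Whether the same holds for causally independent processes is the second open question of [SFR25].

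The two models are known to differ. In the two-bit example of [SFR25, Theorem 7.8], reproducing the outputs exactly by a Markov chain costs at least $0.04$ bits of entropy. A loss of that size would not matter for extraction, and neither would the loss of half the entropy. We therefore ask:

> For which $\Delta$ can the outputs of causally independent processes be approximated by a Markov chain that retains a useful amount of entropy?

We locate the answer to within about $\log\log n$ bits. For any fixed approximation error in $(0,1/10]$, there are two regimes.

| Deficiency | Entropy retained by the best Markov chain |
|---|---|
| $\Delta\le\log n-\log\log n-\omega(1)$ | $n-o(n)$, for all processes (Theorem 4.3) |
| $\Delta\ge\log n+O(1)$ | at most $\log n+O(1)$, for some processes (Theorem 5.5) |

The first statement does not depend on the dimension of the shared state, and it includes quantum side information. The second needs only $\log n+O(1)$ entangled qubits per laboratory and no side information. Its examples come from a probabilistic construction.

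Both regimes have consequences for extraction. Below the threshold, a strong extractor for the Markov model with entropies $n-o(n)$ can be reused at the price of a small additive error. At $\Delta=O(\log n)$, some extractors with an optimal classical entropy requirement already output a constant with probability $0.99$. Hence the theorem of [APS16] has no analogue for causally independent processes, even for one output bit.

Section 2 collects notation and tools, and Section 3 defines the quantity that we study. Sections 4 and 5 treat the two sides of the threshold. Section 6 compares the results with earlier work. Section 7 applies them to extractors and gives a separate attack on explicit constructions. Section 8 lists what remains open.

## 2 Preliminaries and notation

All systems are finite-dimensional. States are normalized, and channels and instruments are trace-preserving, unless stated otherwise.

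| Notation | Meaning |
|---|---|
| $N$ | The number $2^n$ of values of $X$, and of $Y$ |
| $\log$, $\ln$ | Logarithms to the bases $2$ and $e$ |
| $\mathcal N^y$ | The completely positive map by which the instrument $\mathcal N$ acts when its outcome is $y$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$ | Operator norm; trace norm or $\ell_1$-norm |
| $\varepsilon$-close | At trace distance $\frac12\lVert\cdot\rVert_1$ at most $\varepsilon$ |

We have $H_{\min}(X|B)_\rho\ge k$ if and only if $\rho_{XB}\le2^{-k}\,\mathbb 1_X\otimes\tau_B$ for some state $\tau_B$. A state $\sigma_{XYC}$ with classical $X,Y$ is a *Markov chain* if $I(X:Y|C)_\sigma=0$. A classical variable $Z$ is *$\varepsilon$-random relative to* a system $Q$ if $\rho_{ZQ}$ is $\varepsilon$-close to the product of the uniform distribution and $\rho_Q$.

Besides Hoeffding's inequality, we use three known results.

**Lemma 2.1 (Gentle measurement [Win99, ON07]).** For a state $\rho$ and a projector $\Pi$, we have $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\operatorname{tr}[\rho(\mathbb 1-\Pi)]}$.

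**Lemma 2.2 (Sudakov minoration [LT91, Theorem 3.18]).** Let $q_1,\dots,q_M\in\mathbb R^N$ have pairwise Euclidean distances at least $\eta$, and let $g$ be a standard Gaussian vector. Then $\eta\sqrt{\log M}\le c_0\,\mathbb E\max_i\langle g,q_i\rangle$, where $c_0$ is a universal constant.

For a function $a$ on a cube $\{\pm1\}^d$, write $a(u)=\sum_{I\subseteq[d]}\hat a(I)\prod_{i\in I}u_i$. For $\omega\in\mathbb C$, let $\mathsf T_\omega$ multiply $\hat a(I)$ by $\omega^{|I|}$. Norms of such functions are taken with respect to the uniform distribution.

**Lemma 2.3 (Beckner's inequality [Bec75]).** Let $1<q\le2$ and $1/q+1/q'=1$. Then $\|\mathsf T_{i\sqrt{q-1}}\,a\|_{q'}\le\|a\|_q$.

## 3 Two-process sources and their Markov entropy

We use the entropy conditions that [SFR25, Definition 3.2] imposes for strong extractors.

**Definition 3.1 (Source).** A *$(\Delta_1,\Delta_2)$-source* consists of a pure state $\rho_{AB}$ and instruments $\mathcal M_{XS|A}$, $\mathcal N_{YT|B}$ with $n$-bit outcomes, such that
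$$H_{\min}(X|SB)_{\mathcal M[\rho]}\ge n-\Delta_1\qquad\text{and}\qquad H_{\min}(Y|A)_{\mathcal N[\rho]}\ge n-\Delta_2 .$$
Its output is $\rho^{\rm out}_{XYST}=(\mathcal M\otimes\mathcal N)[\rho_{AB}]$, and $p$ denotes the distribution of $XY$. If $\Delta_1=\Delta_2=\Delta$, we speak of a *$\Delta$-source*. The source is *bare* if $S$ and $T$ are trivial.

For weak extractors, [SFR25] also conditions the second entropy on $T$, which is more restrictive. For bare sources the two versions coincide. All our counterexamples are bare, so they apply to both.

**Definition 3.2 (Markov entropy).** For a distribution $p$ of $XY$ and $\varepsilon\ge0$, let
$$H^\varepsilon_{\rm Mk}(p):=\sup_\sigma\ \min\{H_{\min}(X|C)_\sigma,\ H_{\min}(Y|C)_\sigma\},$$
where $\sigma_{XYC}$ ranges over the Markov chains with $\sigma_{XY}$ $\varepsilon$-close to $p$.

The next lemma supplies all the sources that we construct. It measures a pure state in the computational basis, as in [SFR25, Lemma 7.2], but allows negative amplitudes.

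**Lemma 3.3.** Let $\Psi\neq0$ be a real $N\times N$ matrix of rank at most $R$, and let $p(x,y)$ be proportional to $\Psi(x,y)^2$. Suppose that both marginals of $p$ are bounded by $\lambda/N$. Then $p$ is the output of a bare $\log(\lambda R)$-source whose state has Schmidt rank at most $R$.

*Proof.* Normalize $\sum_{x,y}\Psi(x,y)|x\rangle_A|y\rangle_B$ and measure both systems in the computational basis. Let $P_B$ project onto the support of $\rho_B$, so that $\operatorname{tr}P_B\le R$. The state of $B$ given $X=x$ is at most $P_B$. Hence $\rho_{XB}\le(\lambda/N)\,\mathbb 1_X\otimes P_B$, and $H_{\min}(X|B)\ge n-\log(\lambda R)$. The bound for $Y$ is symmetric. ∎

## 4 Below the threshold

Given a source, we build a conditioning system $C$ with two parts. A classical label describes the distribution of $Y$ given $X$ approximately. A number of copies of the state of $SB$ serve to recreate the side information. Both parts must reveal little about $X$, whatever the dimension of $SB$.

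We first turn the entropy condition on $Y$ into a bound on the measurement operators $E_y:=(\mathcal N^y)^*[\mathbb 1_T]$.

**Lemma 4.1.** For every $(\Delta_1,\Delta_2)$-source and every $\delta>0$, there is a projector $\Pi$ on $B$ such that
$$\operatorname{tr}[\rho_B(\mathbb 1-\Pi)]\le\delta^2\qquad\text{and}\qquad\Pi E_y\Pi\le\frac{2^{\Delta_2}}{\delta^2N}\,\mathbb 1\quad\text{for all }y .$$

*Proof.* Identify the supports of $\rho_A$ and $\rho_B$ through the Schmidt bases. The sub-normalized state of $A$ for the outcome $y$ is then the transpose of $\rho_B^{1/2}E_y\rho_B^{1/2}$. The entropy condition therefore gives an operator $\tau'\ge0$ on the support of $\rho_B$ with $\operatorname{tr}\tau'\le1$ and
$$\rho_B^{1/2}E_y\rho_B^{1/2}\le2^{\Delta_2}\tau'/N\qquad\text{for all }y .$$
On this support, put $F:=\rho_B^{-1/2}\tau'\rho_B^{-1/2}$, and let $\Pi$ be the spectral projector of $F$ for $[0,\delta^{-2}]$. Then $\Pi E_y\Pi\le2^{\Delta_2}\Pi F\Pi/N$, which gives the second claim. The first follows from $\operatorname{tr}[\rho_BF]\le1$ and Markov's inequality. ∎

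Next, we show that such a measurement can produce only few essentially different distributions.

**Lemma 4.2.** Let $\tilde E_y$, $y\in\{0,1\}^n$, satisfy $0\le\tilde E_y\le(L/N)\mathbb 1$ and $\sum_y\tilde E_y\le\mathbb 1$. Let $\tau$ be a state, $\ell\ge1$ an integer, and $(\rho_x)$ a finite family of states with $\rho_x\le2^\ell\tau$. Put $q_x(y):=\operatorname{tr}[\rho_x\tilde E_y]$. Then, for every $\delta>0$, the vectors $q_x$ can be divided into $2^{O(\ell L/\delta^2)}$ classes of $\ell_1$-diameter at most $2\delta$.

*Proof.* Let $\Gamma:=\sum_yg_y\tilde E_y$ with independent standard Gaussians $g_y$. By Jensen's inequality,
$$\langle g,q_x\rangle=\operatorname{tr}[\rho_x\Gamma]\le\big(\operatorname{tr}[\rho_x\Gamma^{2\ell}]\big)^{1/(2\ell)}\le\sqrt2\,\big(\operatorname{tr}[\tau\Gamma^{2\ell}]\big)^{1/(2\ell)} .$$
The right-hand side does not depend on $x$. Since $\sum_y\tilde E_y^2\le(L/N)\mathbb 1$, Lemma A.1 gives $\|\mathbb E\,\Gamma^{2\ell}\|\le(\ell L/N)^\ell$. A second use of Jensen's inequality yields
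$$\mathbb E\max_x\langle g,q_x\rangle\le\sqrt{2\ell L/N} .$$
Choose a maximal subfamily of the $q_x$ with pairwise Euclidean distances at least $\delta/\sqrt N$. By Lemma 2.2, its size $M$ satisfies $\log M\le2c_0^2\ell L/\delta^2$. By maximality and the Cauchy–Schwarz inequality, every $q_x$ is within $\ell_1$-distance $\delta$ of one of its members. Assigning each $q_x$ to such a member defines the classes. ∎

These two lemmas lead to the following theorem.

**Theorem 4.3.** There is a universal constant $c_1$ with the following property. Take any $(\Delta_1,\Delta_2)$-source and $0<\varepsilon\le1/2$, and put
$$\Delta^*:=c_1\,\varepsilon^{-4}\,2^{\Delta_2}\Big(\Delta_1+\log\frac1\varepsilon\Big).$$
Then there are a Markov chain $\sigma_{XYC}$ and channels $\mathcal R^y_{ST|C}$ such that

1. $H_{\min}(X|C)_\sigma\ge n-\Delta^*$ and $H_{\min}(Y|C)_\sigma\ge n-\Delta_2$;
2. applying $\mathcal R^y$ to $\sigma$, controlled on $Y=y$, gives a state that is $\varepsilon$-close to $\rho^{\rm out}_{XYST}$.

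In particular, for fixed $\varepsilon$ and $\Delta\le\log n-\log\log n-\omega(1)$, every $\Delta$-source satisfies $H_{\rm Mk}^\varepsilon(p)\ge n-o(n)$.

*Proof.* Set
$$\delta:=\varepsilon/5,\qquad L:=2^{\Delta_2}/\delta^2,\qquad\ell:=\lceil\Delta_1+\log(1/\delta)\rceil,\qquad r:=\lceil L/\delta\rceil .$$
Let $\rho_x$ be the state of $SB$ given $X=x$. By assumption, $p(x)\rho_x\le2^{\Delta_1}\tau/N$ for some state $\tau$. Call $x$ *good* if $p(x)\ge\delta/N$. Good values satisfy $\rho_x\le2^\ell\tau$, and the other values have total probability at most $\delta$.

Take $\Pi$ from Lemma 4.1 and define $\tilde{\mathcal N}^y[\,\cdot\,]:=\mathcal N^y[\Pi\,\cdot\,\Pi]$, acting as the identity on $S$. By Lemma 2.1 and data processing,
$$\sum_{x,y}p(x)\,\big\|\mathcal N^y[\rho_x]-\tilde{\mathcal N}^y[\rho_x]\big\|_1\le2\delta .\tag{1}$$
Put $q_x(y):=\operatorname{tr}\tilde{\mathcal N}^y[\rho_x]$. Apply Lemma 4.2 to the good $x$, with $\tilde E_y=\mathbb 1_S\otimes\Pi E_y\Pi$. Let $w(x)$ be the class of $x$, with one extra class for the values that are not good, and write $W=w(X)$.

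*The Markov chain.* Let $p_x$ and $p_w$ be the distributions of $Y$ in the actual output, given $X=x$ and given $W=w$ respectively. Let $Q$ consist of $r$ copies of $SB$. Put $\pi_x:=\rho_x^{\otimes r}$ for good $x$, and $\pi_x:=\tau^{\otimes r}$ otherwise. With $C=WQ$, define
$$\sigma_{XYC}:=\sum_{x,y}p(x)\,p_{w(x)}(y)\ |x,y,w(x)\rangle\langle x,y,w(x)|\otimes\pi_x .$$
Given $W$, the variable $Y$ is independent of $XQ$. Hence $\sigma$ is a Markov chain, and $H_{\min}(Y|C)_\sigma=H_{\min}(Y|W)_\sigma$. The pair $WY$ has the same distribution as in the actual output, where $W$ is obtained from $A$ by a channel. This entropy is therefore at least $n-\Delta_2$.

For the other entropy, we use $p(x)\le2^{\Delta_1}/N$ and $\pi_x\le2^{\ell r}\tau^{\otimes r}$ to obtain
$$\sigma_{XWQ}\le\frac{2^{\Delta_1+\ell r}}N\,\mathbb 1_X\otimes\mathbb 1_W\otimes\tau^{\otimes r}.$$
Thus $n-H_{\min}(X|C)_\sigma\le\Delta_1+\ell r+\log\dim W=O(\ell L/\delta^2)$. This proves the first claim.

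*The distribution of $Y$.* For good $x$, the distribution $p_{w(x)}$ is an average of the $p_{x'}$ over the class of $x$. Within that class, $\|q_x-p_{x'}\|_1\le2\delta+\|q_{x'}-p_{x'}\|_1$. By (1), $\sum_{x'}p(x')\|q_{x'}-p_{x'}\|_1\le2\delta$. Therefore
$$\sum_{x\text{ good}}p(x)\,\|q_x-p_{w(x)}\|_1\le4\delta .\tag{2}$$

*The side information.* By Lemma 4.1, the map $(N/L)\tilde{\mathcal N}^y$ does not increase the trace. It is thus the successful branch of a two-outcome instrument. The channel $\mathcal R^y$ tries this instrument on the $r$ copies in turn and outputs the system $ST$ from the first success. If all attempts fail, it outputs a fixed state.

Let $\theta_{x,y}$ be its output on $\pi_x$. For good $x$, each attempt succeeds with probability $Nq_x(y)/L$, and a success produces exactly $\tilde{\mathcal N}^y[\rho_x]/q_x(y)$. Since $se^{-s}\le1/2$ for $s\ge0$,
$$\sum_y\big\|q_x(y)\,\theta_{x,y}-\tilde{\mathcal N}^y[\rho_x]\big\|_1\le\sum_y2q_x(y)\,e^{-rNq_x(y)/L}\le\frac Lr\le\delta .\tag{3}$$
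Now combine (1), (2) and (3). The values of $x$ that are not good contribute at most a further $2\delta$, so
$$\sum_{x,y}p(x)\,\big\|p_{w(x)}(y)\,\theta_{x,y}-\mathcal N^y[\rho_x]\big\|_1\le9\delta\le2\varepsilon .$$
This is the second claim. The last statement follows because $\mathcal R^y$ leaves $XY$ unchanged and $\Delta2^\Delta=o(n)$ in the stated range. ∎

## 5 Above the threshold

The construction has two steps. We first find a low-rank amplitude on a cube and a test that distinguishes its square from every large rectangle. We then label the strings $x$ and $y$ by random points of the cube. This preserves the rank, and it extends the guarantee to rectangles whose sides have only $O(n)$ elements.

**Definition 5.1.** For integers $t\ge1$ and $D\ge1000$, let $\mathcal U:=(\{\pm1\}^D)^t$, with the uniform distribution $\mu$. For $u,v\in\mathcal U$ with blocks $u^j,v^j$, put
$$z_j:=\frac{\langle u^j,v^j\rangle}{\sqrt D},\qquad\psi:=z_1\cdots z_t,\qquad\xi_j:=-\cos(2z_j).$$
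An *$\alpha$-rectangle* is a set $U\times V\subseteq\mathcal U\times\mathcal U$ with $\mu(U),\mu(V)\ge\alpha$.

The matrix $\psi$ has rank at most $D^t$, and it satisfies $\psi^2\le D^t$ and $\mathbb E\,\psi^2=1$.

**Lemma 5.2.**

1. Under the distribution with density $\psi^2$, the $\xi_j$ are independent and have mean at least $0.4$.
2. For every $\alpha$-rectangle $U\times V$ and every $J\subseteq[t]$,
$$\Big|\,\mathbb E_{U\times V}\prod_{j\in J}\xi_j\Big|\le e^{-2|J|}\,\alpha^{-8/D}.$$

*Proof.* Put $\theta:=2/\sqrt D$. The density $\psi^2$ factorizes over the blocks, which gives independence. Differentiating $\mathbb E\cos(\omega z_j)=\cos^D(\omega/\sqrt D)$ twice at $\omega=2$ gives
$$\mathbb E[z_j^2\xi_j]=\cos^D\theta\,\big((D-1)\tan^2\theta-1\big)\ge\Big(1-\frac2D\Big)^D\Big(3-\frac4D\Big)\ge0.4 .$$

For the second claim, note that up to sign, $\prod_{j\in J}\xi_j$ is the average of $\exp(2i\sum_{j\in J}\pm z_j)$ over all choices of signs. Fix one choice. Keep only the $d=|J|D$ coordinates in the blocks of $J$, and absorb the signs into $v$. The two resulting strings are independent, with densities $a,b\le1/\alpha$ on $\{\pm1\}^d$. From $e^{i\theta u_kv_k}=\cos\theta\,(1+i\tan\theta\,u_kv_k)$, we get
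$$\mathbb E\big[a(u)b(v)e^{i\theta\langle u,v\rangle}\big]=\cos^d\theta\sum_I(i\tan\theta)^{|I|}\,\hat a(I)\hat b(I)=\cos^d\theta\ \mathbb E\big[b\cdot\mathsf T_{i\tan\theta}\,a\big].$$
Take $q=1+\tan^2\theta\le2$. By Hölder's inequality and Lemma 2.3, the last expectation has modulus at most $\|a\|_q\|b\|_q$. Moreover, $\|a\|_q,\|b\|_q\le\alpha^{-1/q'}$, where $1/q'=\sin^2\theta\le4/D$. Finally, $\cos\theta\le e^{-\theta^2/2}$ gives $\cos^d\theta\le e^{-2|J|}$. ∎

Informally, restricting to a large rectangle cannot raise the characteristic function of $z_j$ at frequency $2$ much above the Gaussian value $e^{-2}$ in modulus. Weighting by $z_j^2$ roughly triples it.

The second step works for any bounded test.

**Lemma 5.3 (Random labels).** Let $n\ge6$, $0<\delta\le1/4$ and $\alpha=N^{-6/\delta}$. Suppose that $\kappa:\mathcal U\times\mathcal U\to[0,1]$ has mean at most $\gamma$ on every $\alpha$-rectangle. Choose $u_x,v_y\in\mathcal U$ independently and uniformly for all $x,y\in\{0,1\}^n$. Then, with probability at least $3/4$,
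$$\mathbb E\,\kappa(u_X,v_Y)\le\gamma+3\delta$$
holds for all independent $X,Y$ of min-entropy at least $\log(8n/\delta^4)$.

*Proof.* Put $K:=\lceil6n/\delta^4\rceil$ and $h:=\lceil\ln(1/\alpha)/(2\delta^2)\rceil$, so that $h\le3n/\delta^3\le\delta K/2$. We will twice use the following bound: among $K$ independent uniform points, at least $\delta K$ fall into a given set of measure at most $\eta\le1$ with probability at most $2^K\eta^{\delta K}$.

For tuples $\mathbf v\in\mathcal U^K$ and $\mathbf u\in\mathcal U^h$, define
$$U(\mathbf v):=\Big\{u:\frac1K\sum_j\kappa(u,\mathbf v_j)>\gamma+2\delta\Big\},\qquad V(\mathbf u):=\Big\{v:\frac1h\sum_i\kappa(\mathbf u_i,v)>\gamma+\delta\Big\}.$$
Call $\mathbf v$ *heavy* if $\mu(U(\mathbf v))\ge\alpha$. We first show that heavy tuples are rare. For independent uniform $\mathbf u$ and $\mathbf v$, let $\mathcal E$ be the event that $\mu(V(\mathbf u))\le4\alpha$ and at least $\delta K$ entries of $\mathbf v$ lie in $V(\mathbf u)$. Conditioning on $\mathbf u$ gives
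$$\Pr[\mathcal E]\le2^K(4\alpha)^{\delta K}.\tag{4}$$

Now fix a heavy $\mathbf v$ and write $U=U(\mathbf v)$. With probability at least $\alpha^h$, all entries of $\mathbf u$ lie in $U$. Condition on this. The average of $\kappa(\mathbf u_i,\mathbf v_j)$ over $i,j$ then exceeds $\gamma+2\delta$, so at least $\delta K$ entries of $\mathbf v$ lie in $V(\mathbf u)$.

By the assumption on rectangles, the points $v$ with $\mathbb E_{u\in U}\,\kappa(u,v)>\gamma$ have measure less than $\alpha$. By Hoeffding's inequality, every other $v$ belongs to $V(\mathbf u)$ with conditional probability at most $e^{-2h\delta^2}\le\alpha$. So $\mu(V(\mathbf u))$ has conditional mean at most $2\alpha$, and it is at most $4\alpha$ with conditional probability at least $1/2$. Hence $\Pr[\mathcal E]\ge\frac12\alpha^h\Pr[\mathbf v\text{ heavy}]$. Comparing with (4),
$$\Pr[\mathbf v\text{ heavy}]\le2\alpha^{-h}\,2^K(4\alpha)^{\delta K}\le8^K\alpha^{\delta K/2}=8^KN^{-3K}.$$

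Next, fix sets $\mathcal X,\mathcal Y\subseteq\{0,1\}^n$ of size $K$, and let $\mathbf v=(v_y)_{y\in\mathcal Y}$. If the mean of $\kappa(u_x,v_y)$ on $\mathcal X\times\mathcal Y$ exceeds $\gamma+3\delta$, then at least $\delta K$ of the points $u_x$, $x\in\mathcal X$, lie in $U(\mathbf v)$. When $\mathbf v$ is not heavy, this has probability at most $2^K\alpha^{\delta K}\le2^KN^{-3K}$. A union bound over the at most $N^{2K}$ pairs $(\mathcal X,\mathcal Y)$ gives a failure probability of at most $(10/N)^K\le1/4$.

Finally, $K\le8n/\delta^4$, and every distribution of min-entropy at least $\log K$ is a mixture of uniform distributions on sets of size $K$. ∎

The same labels also give a source.

**Proposition 5.4.** Let $n,\delta,\alpha,\kappa,\gamma$ be as in Lemma 5.3. Assume that $\kappa$ is a function of $z_1,\dots,z_t$ and that $N\ge nD^{2t}/\delta^2$. Then there are labels satisfying the conclusion of Lemma 5.3, together with a bare $(t\log D+1)$-source of Schmidt rank at most $D^t$, such that
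$$\mathbb E_p\,\kappa(u_X,v_Y)\ge\mathbb E[\psi^2\kappa]-2\delta .$$

*Proof.* Put $\beta:=\mathbb E[\psi^2\kappa]\in[0,1]$ and $\Psi(x,y):=\psi(u_x,v_y)$. If one argument is fixed and the other is uniform, the distribution of $(z_1,\dots,z_t)$ does not depend on the fixed argument. Hence each row average and each column average of $\Psi^2$ has conditional mean $1$. Likewise, each row average of $\Psi(x,y)^2\kappa(u_x,v_y)$ has conditional mean $\beta$.

The terms lie in $[0,D^t]$. By Hoeffding's inequality, all $3N$ averages are within $\delta$ of their means, except with probability $6Ne^{-2n}<1/4$. Fix labels for which this holds along with the conclusion of Lemma 5.3. The distribution $p\propto\Psi^2$ then has marginals at most $\frac{1+\delta}{(1-\delta)N}\le\frac2N$. It also satisfies $\mathbb E_p\,\kappa\ge\frac{\beta-\delta}{1+\delta}\ge\beta-2\delta$. Lemma 3.3 provides the source. ∎

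A single block suffices to locate the threshold.

**Theorem 5.5.** There is a universal constant $c_2$ such that, for all sufficiently large $n$, some bare $(\log n+c_2)$-source of Schmidt rank $O(n)$ satisfies
$$H^{1/10}_{\rm Mk}(p)\le\log n+c_2 .$$

*Proof.* Take $t=1$, $\delta=1/300$, $\alpha=N^{-6/\delta}$ and $D=\lceil300\ln(1/\alpha)\rceil=O(n)$. Let $\kappa=(1+\xi_1)/2$. By Lemma 5.2, $\mathbb E[\psi^2\kappa]\ge0.7$, while the mean of $\kappa$ on any $\alpha$-rectangle is at most $(1+e^{-2+8/300})/2\le0.57$.

For large $n$, Proposition 5.4 gives a source of deficiency $\log D+1$ on which the test has mean at least $0.69$. On independent strings of min-entropy at least $k:=\log(8n/\delta^4)$, its mean is at most $0.58$. By Lemma A.2, its mean on a Markov chain with both entropies at least $k+8$ is at most $0.58+2^{-7}<0.59$. No such chain is $1/10$-close to $p$. ∎

With more blocks, the two kinds of distribution become almost disjoint.

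**Theorem 5.6.** There is a universal constant $c_3$ with the following property. Let $0<\varepsilon\le1/2$, and suppose that $\Delta:=c_3\log(1/\varepsilon)\log(n/\varepsilon)\le n$. Then there are a bare $\Delta$-source of Schmidt rank at most $2^\Delta$ and a set $G\subseteq\{0,1\}^n\times\{0,1\}^n$ such that

1. $p(G)\ge1-\varepsilon$;
2. $\Pr[(X',Y')\in G]\le\varepsilon$ for all independent $X',Y'$ of min-entropy at least $k_0:=\log n+4\log(1/\varepsilon)+11$.

*Proof.* Take
$$\delta=\varepsilon/4,\qquad\alpha=N^{-6/\delta},\qquad D=\lceil8\ln(1/\alpha)\rceil,\qquad t=\lceil128\ln(e/\delta)\rceil .$$
If $c_3$ is large enough, the assumption implies $n\ge6$, and hence $D\ge1000$. It also gives $2t\log D+\log(n/\delta^2)\le\Delta\le n$, so the size condition of Proposition 5.4 holds.

Put $s=1/8$, and let $\kappa$ be the indicator of $\frac1t\sum_j\xi_j\ge e^{-2}+s$. Since $e^{-2}+2s<0.4$, the first part of Lemma 5.2 and Hoeffding's inequality give $\mathbb E[\psi^2\kappa]\ge1-e^{-ts^2/2}\ge1-\delta$.

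On an $\alpha$-rectangle, we use $e^{s\xi_j}\le\cosh s+\xi_j\sinh s$, expand the product, and apply the second part of Lemma 5.2. This gives
$$\mathbb E_{U\times V}\,e^{s\sum_j\xi_j}\le\alpha^{-8/D}\,(\cosh s+e^{-2}\sinh s)^t\le e\cdot e^{t(se^{-2}+s^2/2)}.$$
By Markov's inequality, the mean of $\kappa$ on the rectangle is at most $e\cdot e^{-ts^2/2}\le\delta$.

Apply Proposition 5.4 with $\gamma=\delta$, and let $G=\{(x,y):\kappa(u_x,v_y)=1\}$. Then $p(G)\ge1-3\delta$. Independent strings of min-entropy $\log(8n/\delta^4)=k_0$ land in $G$ with probability at most $4\delta$. ∎

Two remarks show that little can be improved in Theorem 5.5.

**Remark 5.7 (Tightness of the Schmidt rank).** Consider a $\Delta$-source of Schmidt rank $R$, and let $0<\varepsilon\le1/2$. Refine the measurement of $A$ into rank-one operators, so that $B$ is left in a pure state. Let $W$ be the nearest point of an $\varepsilon/2$-net of pure states, which takes $O(R\log(1/\varepsilon))$ bits. Resampling $Y$ given $W$ shows that $H^\varepsilon_{\rm Mk}(p)\ge n-\Delta-O(R\log(1/\varepsilon))$. Schmidt rank $\Omega(n)$ is thus necessary in Theorem 5.5.

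**Remark 5.8 (Tightness of the remaining entropy).** Every $\Delta$-source with $\Delta=O(\log n)$ has $H_{\rm Mk}^0(p)\ge\log n-\log\log n-O(1)$.

To see this, take $n$ large and put $K=\lfloor n/(4\Delta+4\log n)\rfloor$. Let $W$ consist of $K$ independent samples of $Y$ given $X$, and output a uniformly chosen one as $Y$. This is a Markov chain with the correct distribution. Two samples coincide with probability at most $2^{\Delta-n}$, so $Y$ can be guessed from $W$ with probability at most $1/K+K^22^{\Delta-n}\le2/K$.

The entropy condition on $X$ gives $p(x,y)\le2^{\Delta-n}\nu(y)$ for some distribution $\nu$. Hence $p(y|x)\le2^\Delta K\nu(y)$ whenever $p(x)\ge1/(KN)$. So $X$ can be guessed from $W$ with probability at most $1/K+2^{\Delta-n}(2^\Delta K)^K\le2/K$.

## 6 Relation to prior work

### 6.1 Models for two-source extraction

Entropy conditions like those of Definition 3.1 also appear in work on quantum measurement adversaries and non-malleable extractors [ABJO21, BJK21]. These papers and [SFR25] show that their models contain the Markov model. In the other direction, [SFR25, Lemma 7.6] treats separable inputs, and [SFR25, Theorem 7.8] gives the two-bit separation mentioned in the introduction. Theorem 4.3 gives a converse for arbitrary entangled inputs of small deficiency. Theorem 5.5 enlarges the separation to $n-O(\log n)$ bits and makes it robust to errors.

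### 6.2 Classical simulation of quantum correlations

Exponential gaps between the quantum and classical costs of sampling go back to Ambainis et al. [ASTVW03], who also work with low-rank amplitude matrices. The closest result to Section 5 is due to Montanaro [Mon19]. He showed that approximately simulating measurements on a $D$-dimensional system takes $\Omega(D)$ bits of communication, using probabilities proportional to $\langle u,v\rangle^2$. That weight is the case $t=1$ of Definition 5.1. His analysis extends the anticoncentration bound of Chakrabarti and Regev [CR12], whose role is played here by Lemma 5.2.

Such results bound the size of a classical message. They do not exclude a Markov chain that keeps a constant fraction of the entropy, which would be ample for extraction. Lemma 5.3 supplies this further step.

On the side of upper bounds, $O(D)$ bits suffice in dimension $D$. For constant error this follows from the net argument used in Remark 5.7 (see [Mon19]), and on average it holds even for exact simulation [CSB26]. Dimension-free simulations for a constant number of outcomes were given by Shi and Zhu [SZ08]. In Theorem 4.3 the dimension is unrestricted and there are $2^n$ outcomes. The method behind Lemma 4.2, a noncommutative Khintchine inequality followed by Sudakov minoration, is familiar from quantum learning theory [CHY16].

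### 6.3 Extractors that fail against quantum adversaries

Gavinsky et al. [GKKRW07] found a seeded extractor that fails against quantum side information. For seeded extractors with one output bit, König and Terhal [KT08] showed that classical security implies quantum security. More recently, Chakraborty, Banik and de Wolf [CBW26] separated entangled from unentangled bounded storage for a seeded two-source extractor. The failures in the next section occur with one output bit and no side information: the distribution of the output itself is biased.

## 7 Application: Reusing two-source extractors

A function $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^m$ is a classical *$(k,\varepsilon)$-extractor* if its output is $\varepsilon$-close to uniform for all independent inputs of min-entropy at least $k$. In the Markov model, the entropies are conditioned on $C$ and the output must be $\varepsilon$-random relative to $C$. For an extractor that is *strong in $Y$*, it must be $\varepsilon$-random relative to $YC$. By [APS16], a classical $(k,\varepsilon)$-extractor is secure in the Markov model for entropy $k+\log(1/\varepsilon)$, with error $\sqrt{3\varepsilon2^{m-2}}$.

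Below the threshold, security in the Markov model carries over.

**Corollary 7.1.** Let $\varepsilon$ and $\Delta^*$ be as in Theorem 4.3. Suppose that $\mathrm{Ext}$ is strong in $Y$ in the Markov model, for entropies $(n-\Delta^*,n-\Delta_2)$ and with error $\varepsilon'$. Then, for every $(\Delta_1,\Delta_2)$-source, $\mathrm{Ext}(X,Y)$ is $(\varepsilon'+2\varepsilon)$-random relative to $YST$.

*Proof.* On the Markov chain of Theorem 4.3, the output is $\varepsilon'$-random relative to $YC$. After the channels $\mathcal R^y$ are applied, it is $\varepsilon'$-random relative to $YST$. Passing to $\rho^{\rm out}$ moves both the real and the ideal state by at most $\varepsilon$. ∎

Once the deficiency is larger, an extractor can be spoiled by a modification that independent sources hardly notice.

**Corollary 7.2.** Let $\varepsilon,\Delta,k_0$ be as in Theorem 5.6, and let $k\ge k_0$. For every classical $(k,\varepsilon')$-extractor, there is a classical $(k,\varepsilon'+\varepsilon)$-extractor of the same output length $m$ that outputs $0^m$ with probability at least $1-\varepsilon$ on some bare $\Delta$-source.

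In particular, there is a one-bit function that is secure in the Markov model for entropy $\log n+O(\log(1/\varepsilon))$ with error $\sqrt{3\varepsilon}$, but whose error as a two-process extractor for entropies $n-\Delta$ is at least $1/2-\varepsilon$.

*Proof.* Redefine the extractor to be $0^m$ on the set $G$ of Theorem 5.6. On independent inputs of min-entropy $k$, this changes the output with probability at most $\varepsilon$. On the source of Theorem 5.6, the output is $0^m$ with probability at least $1-\varepsilon$.

For the second statement, start from a one-bit $(\log n+O(\log(1/\varepsilon)),\varepsilon)$-extractor, which exists by the usual probabilistic argument [CG88]. Then apply [APS16] to the modified function, whose classical error is $2\varepsilon$. ∎

For fixed $\varepsilon$, we have $\Delta=O(\log n)$, and the classical requirement $\log n+O(1)$ is optimal up to the additive constant. The failure is not confined to large errors. For $\varepsilon=2^{-n^{1/3}}$, the function is secure in the Markov model at entropy $O(n^{1/3})$ and fails at entropy $n-O(n^{2/3})$.

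These counterexamples were built for the purpose. The next theorem shows that some existing constructions fail without any modification.

**Theorem 7.3.** Let $\Lambda>1$, and let $g$ be a real $N\times N$ matrix of rank at most $R$ with $1/\Lambda\le|g(x,y)|\le1$ for all $x,y$. Let $0<\varepsilon<1$ and $s=\lceil\varepsilon^{-1}\ln\Lambda\rceil$. Then there is a bare $(s\log(R\Lambda^2)+2)$-source on which $\operatorname{sign}g(X,Y)$ takes a fixed value with probability at least $1-\varepsilon$.

*Proof.* Powers of $g$ are taken entrywise, and expectations are over uniform $x,y$. Put $M_i:=\mathbb E|g|^i$ and $r_i:=M_{i+1}/M_i\in[1/\Lambda,1]$. By the Cauchy–Schwarz inequality, the $r_i$ are non-decreasing. Hence
$$\prod_{j=0}^{s-1}\frac{r_{2j}}{r_{2j+1}}\ge\frac{r_0}{r_{2s-1}}\ge\frac1\Lambda,$$
and some $j<s$ satisfies $r_{2j}/r_{2j+1}\ge e^{-\varepsilon}$. Define $a:=g^j/\sqrt{M_{2j}}$ and $b:=g^{j+1}/\sqrt{M_{2j+2}}$. Then $\mathbb Ea^2=\mathbb Eb^2=1$, the product $ab$ has the sign of $g$, and
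$$\mathbb E|ab|=\sqrt{r_{2j}/r_{2j+1}}\ge1-\varepsilon/2 .$$

Choose $\zeta\in\{\pm1\}$ with $\zeta\,\mathbb E[ab]\ge0$. Put $\Psi:=a+\zeta b$, so that $\mathbb E\Psi^2\ge2$. Wherever $\operatorname{sign}g\ne\zeta$, we have $\Psi^2=(|a|-|b|)^2$. Since $\mathbb E(|a|-|b|)^2\le\varepsilon$, the distribution $p\propto\Psi^2$ gives these entries total probability at most $\varepsilon/2$.

The rank of $\Psi$ is at most $R^j+R^{j+1}\le2R^s$. Moreover, $|a|,|b|\le\Lambda^s$, so $p(x,y)\le2\Lambda^{2s}/N^2$. Lemma 3.3 completes the proof. ∎

**Corollary 7.4.** Suppose that $\mathrm{Ext}(x,y)$ is the majority of $J$ values $f(x,s_1(y)),\dots,f(x,s_J(y))\in\{\pm1\}$, where the $s_j(y)$ are $d$-bit strings and ties are resolved to a fixed value. Then, for $0<\varepsilon<1$, its output is fixed with probability at least $1-\varepsilon$ on some bare source of deficiency $O\big(\varepsilon^{-1}\log(2J)\,(d+\log(2J))\big)$.

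*Proof.* Apply Theorem 7.3 to $g(x,y)=\big(2\sum_jf(x,s_j(y))\pm1\big)/(2J+1)$, with the sign chosen according to the rule for ties. The numerator is odd, so $\Lambda=2J+1$ works. Every column of $g$ is a linear combination of a constant and the $2^d$ functions $f(\cdot,s)$, so the rank is at most $2^d+1$. ∎

The extractors of Ben-Aroya, Doron and Ta-Shma [BDT17] have this form, with $f$ a non-malleable extractor and $J=\mathrm{poly}(n)$. With Li's non-malleable extractor [Li23], they have $d=O(\log n)$ and achieve constant error for classical sources of entropy $O(\log n)$. By Corollary 7.4, they fail for causally independent processes of entropy $n-O(\log^2n)$.

## 8 Conclusions and outlook

Up to a constant error, causal independence reduces to conditional independence when each output misses somewhat fewer than $\log n$ bits of entropy. Once $\log n+O(1)$ bits may be missing, a conditionally independent description can lose all but logarithmically many bits. Security in the Markov model is consequently no guarantee of security for causally independent processes, even at an entropy rate tending to one.

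Several questions remain.

1. Theorems 4.3 and 5.5 leave a window of width about $\log\log n$. It would close if the loss $O(\Delta2^\Delta)$ for a $\Delta$-source could be improved to $O(2^\Delta)$.
2. The sources in Section 5 use random labels. Is there an explicit source with the parameters of Theorem 5.5?
3. Our results do not decide whether two-process extractors exist for sublinear entropy, which is the first open question of [SFR25]. Corollary 7.4 removes one family of candidates. It does not cover the original extractor of Chattopadhyay and Zuckerman [CZ19], which uses a different resilient function, and we make no claim about the recent constructions in [DG26, Li26].

## A Technical lemmas

The first lemma is a form of the noncommutative Khintchine inequality (compare [Buc01]). We need it in operator norm rather than under a trace, so we include the proof.

**Lemma A.1.** Let $E_y$ be finitely many Hermitian operators with $\|\sum_yE_y^2\|\le v$, and let $g_y$ be independent standard Gaussians. Then, for every integer $\ell\ge1$,
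$$\Big\|\,\mathbb E\Big(\sum_yg_yE_y\Big)^{2\ell}\Big\|\le(\ell v)^\ell .$$

*Proof.* By Wick's formula, the expectation is a sum over the pairings of $2\ell$ positions. Their number is $1\cdot3\cdots(2\ell-1)\le\ell^\ell$. Each pairing contributes the sum of $E_{y_1}\cdots E_{y_{2\ell}}$ over all index sequences that agree on paired positions.

Let $V:=\sum_yE_y\otimes|y\rangle$, which adjoins an index register and satisfies $\|V\|^2\le v$. Give each pair its own register. At the right member of a pair, apply $V$ to create that register. At the left member, apply $V^*$ to remove it. The product of these $2\ell$ operators is exactly the contribution of the pairing, which therefore has norm at most $v^\ell$. ∎

The second lemma is the standard passage from Markov chains to independent sources, as used in [APS16, SFR25].

**Lemma A.2.** Suppose that a function $\kappa(x,y)\in[0,1]$ has mean at most $\gamma\ge0$ on all independent pairs of min-entropy at least $k$. Let $\sigma_{XYC}$ be a Markov chain with $H_{\min}(X|C),H_{\min}(Y|C)\ge k+s$. Then $\mathbb E_\sigma\,\kappa\le\gamma+2^{1-s}$.

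*Proof.* By the structure theorem [HJPW04, Theorem 6], there is a measurement of $C$ with outcome $W$ such that $X$ and $Y$ are independent given $W$. Data processing gives
$$\mathbb E_w\max_x\Pr[X=x\mid W=w]\le2^{-k-s}.$$
By Markov's inequality, $H_{\min}(X|W=w)<k$ holds with probability at most $2^{-s}$ over $w$. The same is true for $Y$. For all remaining $w$, the conditional mean of $\kappa$ is at most $\gamma$. ∎
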